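# Clip-Low Can Decrease Entropy and Clip-High Can Increase It: The Exact Reach of the Heavy-Head Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The clipping thresholds of PPO and GRPO are widely used to steer the entropy of language models. Park et al. (2025) proved that clip-low increases and clip-high decreases the entropy at a fixed prefix whose most likely token has probability at least $1-\delta$, for small enough $\delta$. We determine how far this extends to the entropy of the policy's own responses, which is what training curves report. For responses of length $T$, we find the exact threshold on $\delta$ for policy gradient and its sharp asymptotics for natural policy gradient. Both are $O(1/T)$.

Beyond this scale the conclusion fails completely. We construct tabular policies whose heads keep probability $1-O(1/T)$ at every state throughout GRPO training with random rewards. Their entropy on fixed prefixes responds to clipping as predicted, while their response entropy follows an arbitrary prescribed curve. We also determine the largest possible reversal up to a constant factor.

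## 1 Introduction

Entropy collapse is a persistent difficulty in reinforcement learning with verifiable rewards (RLVR), and a common remedy is to adjust the two clipping thresholds (Yu et al., 2025). Park et al. (2025) give a mechanism for this remedy. When the next-token distribution has a heavy head, the clipped tokens are rare ones. Clip-low protects these tokens and clip-high restrains them, so the two clips move entropy in opposite directions.

Their theorems hold the prefix fixed. The entropy plotted during training, including in their experiments, is averaged over prefixes that the policy generates. Clipping changes those prefixes as well. This raises a question: *How heavy must the heads be for the clipping signs to hold for the plotted entropy, and how badly can the signs fail otherwise?*

**Contribution.** We answer both parts in the tabular model of Park et al. For vocabulary size $n$ and response length $T$, the governing quantity is

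$$
\Gamma=\frac{(T-1)\,\big(h(\delta)+\delta\log(n-1)\big)}{\log\frac{1-\delta}{\delta}},
\tag{1}
$$

where $h$ is the binary entropy. For fixed $n$ and small $\delta$, $\Gamma\approx(T-1)\delta$.

- **Exact threshold (Theorem 2.2).** For policy gradient with $T\ge2$, the clipping signs are guaranteed if and only if $\Gamma\le1$. With $n\approx152{,}000$ and $T=4096$, this means $\delta\lesssim10^{-4}$. The vocabulary term in the fixed-prefix theorem of Park et al. allows $\delta\approx0.013$.
- **Any entropy curve can occur (Theorem 3.1, Corollary 3.2).** We compute the limiting entropy of stochastic GRPO, over any fixed number of rounds, on a family of policies with $\delta=O(1/T)$. The family realizes every positive curve, up to scale and arbitrarily small error. It also realizes every ordering of the fifteen clipping settings swept by Park et al.
- **Matching bounds on the reversal (Theorem 2.3, Corollary 3.3).** Response entropy can move against fixed-prefix entropy by a factor of at most $1+2\Gamma$. Random-reward GRPO with the standard thresholds $0.2$ attains $\Gamma/6$ for arbitrarily large $\Gamma$.

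### 1.1 Related works

**Entropy at a fixed prefix.** First-order formulas for the entropy change at one state appear in Cui et al. (2025), Park et al. (2025), and Wang et al. (2026). Petrenko et al. (2026) bound this change through the clipping range. YSS et al. (2026) show that reinforcing a token of probability below $\sum_a\pi(a\mid s)^2$ increases the entropy at $s$. The positive half of our Theorem 2.2(b) follows from their criterion.

**Changing prefixes.** The distinction between the two entropies is not new. The closest work is *Where Does the Entropy Go?* (2026), which splits entropy change into a within-state term and a selection term. In its experiments, clip-higher and related methods differ in the within-state term, and the resulting entropies follow the same order. Entropy explosions enter through selection. We determine when heavy heads force the total clipping effect to have the within-state sign. To our knowledge, the threshold, the realization theorem, and the matching bounds are new.

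**Random rewards.** Shao et al. (2025) connect training on random rewards to clipping, and Chen et al. (2026) analyze its one-step effect on entropy. We also use random rewards, so that no reward signal can account for the reversal.

**Tools.** The entropy-to-go is standard in maximum-entropy RL (Haarnoja et al., 2018). We use the performance-difference identity of Kakade and Langford (2002) and an exponential drift argument in the style of Hajek (1982). The idea behind Corollary 3.2 is Post–Widder inversion (Widder, 1941).

### 1.2 Notation and preliminaries

We consider one prompt and responses of fixed length $T$ over $n\ge2$ tokens. A state $s$ is a prefix of length $|s|<T$. We write $d^\pi(s)$ for the probability that a response from $\pi$ begins with $s$. Policies are tabular softmax, $\pi_\theta(a\mid s)\propto e^{\theta_{s,a}}$.

**Clipping.** Put $\ell=1-\varepsilon_{\rm low}\in(0,1)$ and $u=1+\varepsilon_{\rm high}\in(1,\infty)$. A token with importance ratio $r=\pi(a\mid s)/\pi_{\rm old}(a\mid s)$ and advantage $A$ contributes
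$$C_\varepsilon(r,A)=\min\big(rA,\operatorname{clip}(r,\ell,u)A\big)$$
to the surrogate objective (Schulman et al., 2017; Shao et al., 2024). With $A^\pm=\max(\pm A,0)$,

$$
\partial_rC_\varepsilon(r,A)=A+A^-\mathbf 1\{r<\ell\}-A^+\mathbf 1\{r>u\}.
\tag{2}
$$

We use this formula at the two kinks as well. A token is *clipped* if $r\notin[\ell,u]$.

**Policy entropy.** Let $H(\pi\mid s)$ be the entropy of $\pi(\cdot\mid s)$. The *fixed-prefix entropy* and the *response entropy* are

$$
\mathcal H(\pi';\pi)=\sum_s d^\pi(s)\,H(\pi'\mid s),
\qquad
\mathcal H(\pi)=\mathcal H(\pi;\pi).
$$

By the chain rule, $\mathcal H(\pi)$ is the Shannon entropy of a whole response. The average token entropy of a policy on its own rollouts has mean $\mathcal H(\pi)/T$.

Let $V^\pi(s)$ be the entropy of the remainder of the response given $s$. It vanishes on complete responses and satisfies

$$
V^\pi(s)=H(\pi\mid s)+\sum_a\pi(a\mid s)V^\pi(sa).
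\tag{3}
$$

**Heavy heads.** A policy is *$\delta$-heavy* if at every state its most likely token, the *head*, has probability at least $1-\delta$. The other tokens form the *tail*. For $\delta\le1/2$,
$$H(\pi\mid s)\le M:=h(\delta)+\delta\log(n-1),$$
with equality when the tail is uniform and has mass $\delta$.

## 2 Theoretical analysis of response entropy

### 2.1 Setup and first-order analysis

Let $\mathcal J(\pi)=\mathbb E_{y\sim\pi_{\rm old},A}\sum_{j=1}^TC_\varepsilon(r_j,A)$, where $A$ is bounded. Following Park et al., we consider two full-batch updates:

- policy gradient (PG), $\theta^+=\theta+\eta\nabla_\theta\mathcal J$;
- natural policy gradient (NPG), $\pi^+\propto\pi\circ\exp(\eta\nabla_\pi\mathcal J)$.

At a state $s$, write $q_a=\pi(a\mid s)$ and $g_a=-\log q_a+V^\pi(sa)-V^\pi(s)$. Define the scores

$$
S^{\rm PG}(s,a)=q_ag_a-\sum_c q_c^2g_c,
\qquad
S^{\rm NPG}(s,a)=g_a.
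$$

**Lemma 2.1.** *For either update, with its score $S$,*

$$
\mathcal H(\pi^+)-\mathcal H(\pi)
=\eta\sum_{s,a}d^{\pi_{\rm old}}(s)\,d^\pi(s)\,\pi(a\mid s)\,
\mathbb E[\partial_rC_\varepsilon\mid s,a]\,S(s,a)+O(\eta^2).
$$

The proof is in Appendix A. The three terms of (2) split this sum into an unclipped contribution, a *clip-low contribution*, and a *clip-high contribution*. For $T=1$, these are the decompositions in Theorems 2.1 and 2.2 of Park et al.

### 2.2 The heavy-head threshold

Park et al. use the heavy head twice: to show that the head is not clipped, and then to fix the sign on the tail. We grant the first conclusion and ask what the second requires.

Call $\delta$ **safe** if the clip-low contribution is nonnegative and the clip-high contribution is nonpositive whenever $\pi$ is $\delta$-heavy and no head is clipped. This must hold for all $\pi_{\rm old}$, clipping thresholds, and advantages.

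**Theorem 2.2.**

*(a) For PG with $T\ge2$, a value $\delta\in(0,1/2)$ is safe if and only if $\Gamma\le1$.*

*(b) For PG with $T=1$, the value $\delta=1/2$ is safe for every $n$. Each $\delta>1/2$ is unsafe for large $n$.*

*(c) For NPG, as $nT\to\infty$, the supremum of the safe values is*
$$(1+o(1))\,\frac{\log(T\log n)}{T\log(nT)}.$$

*The counterexamples work with random rewards and can reverse either contribution.*

The proof is in Appendix A.

The case $T=1$ is the fixed-prefix problem. There the $\Theta(1/\log n)$ vocabulary requirement of Park et al. improves to $1/2$ for PG and to $(1+o(1))\log\log n/\log n$ for NPG, and no further. For long responses, the requirement is that a typical *entire response* contain only $O(1)$ tail tokens.

Above the threshold, heavy heads still limit the size of a reversal.

**Theorem 2.3.** *Let $\delta<1/2$, and let $\pi,\pi'$ be $\delta$-heavy with the same heads. If $\mathcal H(\pi';\pi)\le\mathcal H(\pi)$, then*
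$$\mathcal H(\pi')\le(1+2\Gamma)\,\mathcal H(\pi).$$

The proof is in Appendix B.

## 3 Reversals during training

The counterexamples in Theorem 2.2 concern one small step from a chosen pair $(\pi,\pi_{\rm old})$. We now show that stochastic training produces large reversals by itself.

### 3.1 Setup for the construction

**Training.** Round $t$ sets $\pi_{\rm old}=\pi_t$ and takes $N$ steps to produce $\pi_{t+1}$. Each step draws $K$ fresh independent responses from $\pi_{\rm old}$ and updates

$$
\theta\leftarrow\theta+\eta\nabla_\theta\sum_{i=1}^K\sum_{j=1}^TC_\varepsilon\big(r_j^{(i)}(\theta),A_i\big).
$$

A round is therefore one pass over a batch of $NK$ rollouts.

The vector $(A_1,\dots,A_K)$ has a fixed law and is independent of the responses and of earlier steps. We assume that $|A_i|\le1$, that $\mathbb EA_i=0$, and that the vector is not almost surely zero. This includes GRPO with mean-centered Bernoulli rewards and any group size $K\ge2$.

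**Initial policy.** The vocabulary is $\{0,1\}$, with head $0$. Fix an integer $k\ge1$, a number $\lambda>0$, and a piecewise continuous function $v$ on $[0,1]$ that is bounded between two positive constants. Call a state *early* if it contains fewer than $k$ ones, and *late* otherwise. Set

$$
\pi_0(1\mid s)=
\begin{cases}
\lambda/T & \text{if $s$ is early},\\
v(j/T)/T & \text{if the $k$-th one of $s$ is at position $j$}.
\end{cases}
$$

We take $\eta=T^{-1/10}$ and $N=\lceil T^{k+1/4}\rceil$.

Training rescales the tails at early states, while late states are visited too rarely to matter. The position of the $k$-th one thus measures the current size of the early tails. The function $v$ converts that measurement into the entropy of the rest of the response.

### 3.2 The limiting entropy curve

Let

$$
\gamma=\frac{2\ell u}{\ell+u}.
$$

Tightening clip-low increases $\gamma$, and tightening clip-high decreases it. Symmetric clipping gives $\gamma=1-\varepsilon^2<1$.

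For $\rho>0$, let $\xi_1<\xi_2<\cdots$ be the points of a Poisson process of rate $\lambda\rho$. Define

$$
F_1(\rho)=\sum_{i=1}^k\mathbb P(\xi_i\le1),
\qquad
F_2(\rho)=\mathbb E\big[(1-\xi_k)\,v(\xi_k);\ \xi_k\le1\big].
$$

**Theorem 3.1.** *Fix the clipping thresholds and a number of rounds $t_{\max}$, and let $T\to\infty$.*

*(a) There is a constant $C_0$ such that, with probability tending to one, the policy is $(C_0/T)$-heavy at every step and no head is ever clipped.*

*(b) For all $0\le t,t'\le t_{\max}$,*

$$
\frac{\mathcal H(\pi_{t'};\pi_t)}{\log T}\longrightarrow
\gamma^{t'-t}F_1(\gamma^t)+F_2(\gamma^t)
\qquad\text{in probability.}
$$

The proof is in Appendix C.

By (a), the heavy-head assumption of Park et al. holds everywhere throughout training. Their prediction is also correct on the initial prefixes. There the limit is $\gamma^tF_1(1)+F_2(1)$, which increases strictly with $\gamma$ for $t\ge1$. The response entropy instead has limit $F_1(\gamma^t)+F_2(\gamma^t)$, and we can shape this function freely.

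**Corollary 3.2 (Any entropy curve).** *Let $f:(0,\infty)\to(0,\infty)$ be continuous with $f(1)=1$. Fix finitely many clipping settings, a number of rounds $t_{\max}$, and $\zeta>0$. There is a single choice of $(k,\lambda,v)$ such that, for each of the settings, with probability tending to one,*

$$
\left|\frac{\mathcal H(\pi_t)}{\mathcal H(\pi_0)}-f(\gamma^t)\right|\le\zeta
\qquad\text{for all }t\le t_{\max}.
$$

The choice $f(\rho)=1/\rho$ gives the opposite of the usual rule: stronger clip-low decreases entropy, and stronger clip-high increases it. For one setting with $\gamma\ne1$, the numbers $\gamma^t$ are distinct, so any finite positive curve starting at $1$ can be approximated.

Park et al. sweep $\varepsilon_{\rm low}\in\{0.1,0.15,0.2,0.25,0.3\}$ and $\varepsilon_{\rm high}\in\{0.2,0.25,0.3\}$. These fifteen settings have distinct values of $\gamma$, because the values of $1/\ell$ are more than $0.065$ apart while those of $1/u$ span less than $0.065$. Hence every ordering of their response entropies occurs, after one round, for some initial policy.

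The case $k=1$ already shows that Theorem 2.3 is tight up to a constant.

**Corollary 3.3 (Largest reversal).** *Fix clipping thresholds with $\gamma\ne1$. For every sufficiently large $D$, put $\delta=1.1u^2D/T$, so that $\Gamma\to1.1u^2D$. There are $t,\lambda,v$, with $k=1$, such that the following holds with probability tending to one.*

*The policy is $\delta$-heavy throughout the first $t$ rounds. Moreover, with $(\pi,\pi')=(\pi_0,\pi_t)$ if $\gamma<1$ and $(\pi,\pi')=(\pi_t,\pi_0)$ if $\gamma>1$,*

$$
\mathcal H(\pi';\pi)<\mathcal H(\pi)
\qquad\text{and}\qquad
\mathcal H(\pi')\ge\frac{\Gamma}{4u^2}\,\mathcal H(\pi).
$$

Both corollaries are proved in Appendix D.

## 4 Conclusion

Heavy heads determine the effect of clipping on response entropy only when the tail mass is of order $1/T$ or smaller. With tail mass a large constant times $1/T$, the fixed-prefix theory can be correct at every state while the training curve is arbitrary. A guarantee for long responses therefore needs a further assumption, such as a bound on how much future entropy a rare token can remove.

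These are worst-case results for tabular policies, and the construction uses many small steps per round. They show what the heavy-head assumption can imply. They do not show that pretrained networks trained with AdamW exhibit these reversals.

## References

- P. Chen, X. Li, Z. Li, W. Yin, X. Chen, and T. Lin. Exploration vs exploitation: Rethinking RLVR through clipping, entropy, and spurious reward. *ICLR*, 2026.
- G. Cui et al. The entropy mechanism of reinforcement learning for reasoning language models. arXiv:2505.22617, 2025.
- T. Haarnoja, A. Zhou, P. Abbeel, and S. Levine. Soft actor-critic. *ICML*, 2018.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- J. R. Park, J. Kim, G. Kim, J. Jo, S. Choi, J. Cho, and E. K. Ryu. Clip-low increases entropy and clip-high decreases entropy in reinforcement learning of large language models. arXiv:2509.26114, 2025.
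- A. Petrenko et al. Entropy-preserving reinforcement learning. arXiv:2603.11682, 2026.
- J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
- R. Shao et al. Spurious rewards: Rethinking training signals in RLVR. arXiv:2506.10947, 2025.
- Z. Shao et al. DeepSeekMath. arXiv:2402.03300, 2024.
- G. Teschl. *Ordinary Differential Equations and Dynamical Systems*. AMS, 2012.
- S. Wang et al. On the entropy dynamics in reinforcement fine-tuning of large language models. arXiv:2602.03392, 2026.
- *Where Does the Entropy Go? An Entropy Ledger for Reinforcement Learning with Verifiable Rewards.* arXiv:2612.19194, 2026.
- D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
- P. YSS et al. A gradient perspective on RLVR stability and winner advantage policy optimization. arXiv:2606.16154, 2026.
- Q. Yu et al. DAPO: An open-source LLM reinforcement learning system at scale. *NeurIPS*, 2025.

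## Appendix A. The threshold: Proofs of Lemma 2.1 and Theorem 2.2

**Proof of Lemma 2.1.** The logits at $s$ enter $\mathcal H(\pi)$ only through the term $d^\pi(s)V^\pi(s)$. They affect neither $d^\pi(s)$ nor any $V^\pi(sc)$. Differentiating (3) gives

$$
\partial\mathcal H/\partial\theta_{s,c}=d^\pi(s)\,q_cg_c.
$$

Put $G_a=\mathbb E[\partial_rC_\varepsilon\mid s,a]$, so that $\partial\mathcal J/\partial\pi(a\mid s)=d^{\pi_{\rm old}}(s)G_a$. The PG step changes $\theta_{s,c}$ by
$$\eta\, d^{\pi_{\rm old}}(s)\sum_aq_aG_a(\mathbf 1\{a=c\}-q_c),$$
and the NPG step changes it by $\eta\, d^{\pi_{\rm old}}(s)G_c$. Taylor's formula gives the claim. ∎

**Proof of Theorem 2.2.**

*Reduction to scores.* If every tail score of every $\delta$-heavy policy is nonnegative, then $\delta$ is safe by Lemma 2.1.

Conversely, suppose a tail token $b$ at the root has a negative score and $q_b<1/2$. Take small symmetric thresholds $\varepsilon$, and take $r$ slightly above $1+\varepsilon$ or slightly below $1-\varepsilon$. Obtain $\pi_{\rm old}$ from $\pi$ by giving $b$ probability $p_b=q_b/r$ and rescaling the other root probabilities. Their common ratio $r'$ satisfies

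$$
|r'-1|=|r-1|\,\frac{p_b}{1-p_b}<\varepsilon.
$$

So $b$ is the only clipped token, on whichever side we chose. With an independent advantage uniform on $\{\pm1\}$, that clip's contribution has strictly the wrong sign.

*A test policy.* For $\beta\in(0,1]$, define $\pi^\beta$ as follows.

- At the root, the head $*$ has mass $1-\delta$. Mass $(1-\beta)\delta$ is spread uniformly over the tail, and a further $\beta\delta$ goes to one tail token $b$.
- After $*$, every state has entropy $M$.
- After any tail token, the policy is deterministic.

The score of $b$ is continuous at $\pi^\beta$. A negative score therefore persists for nearby $\delta$-heavy policies with full support.

*Part (a).* Put $w_c=-\log q_c+V^\pi(sc)$ and $L_{ac}=\mathbf 1\{a=c\}-q_a-q_c+\|q\|_2^2$. Since $g_c=w_c-\sum_{c'}q_{c'}w_{c'}$ and $\sum_cq_cL_{ac}=0$,

$$
S^{\rm PG}(s,a)=\sum_cq_cL_{ac}w_c=\sum_{c\ne *}q_cL_{ac}(w_c-w_*).
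\tag{4}
$$

Suppose $\Gamma\le1$. Every tail token $c$ then satisfies

$$
w_c-w_*\ge\log\frac{1-\delta}{\delta}-(T-1)M\ge0.
$$

Also $\delta<3/8$, because $T\ge2$ and $h(3/8)>\log(5/3)$. For distinct tail tokens $a,c$, this gives $L_{ac}\ge(1-\delta)^2-\delta>0$. Finally, $L_{aa}=\|e_a-q\|_2^2\ge0$. So (4) is nonnegative for every tail token $a$.

If $\Gamma>1$, then at the root of $\pi^1$, formula (4) gives $b$ the score

$$
2\delta(1-\delta)^2\Big(\log\frac{1-\delta}{\delta}-(T-1)M\Big)<0.
$$

*Part (b).* Let $H$ be the entropy of $q$ and $Q(x)=x(\log x+H)$. The score of $a$ is $\sum_cq_cQ(q_c)-Q(q_a)$. The function $Q$ is convex with $Q(0)=0$. Jensen's inequality gives $\|q\|_2^2\ge e^{-H}$, so $Q(\|q\|_2^2)\ge0$.

If $q_*\ge1/2$, every tail token has $q_a\le\frac14+q_a^2\le\|q\|_2^2$. Hence

$$
Q(q_a)\le Q(\|q\|_2^2)\le\sum_cq_cQ(q_c).
$$

For $\delta>1/2$, fix $x\in(1-\delta,1/2)$. Give two tokens mass $x$ each and spread the rest uniformly. As $n\to\infty$ we have $H\to\infty$, and both tokens have score

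$$
(2x^2-x+o(1))H+O(1)<0.
$$

Breaking the tie slightly gives a tail token with a negative score.

*Part (c).* Put $\Lambda=\log(T\log n)$, which tends to infinity. Take $\delta=\alpha\Lambda/(T\log(nT))$ for a fixed $\alpha>0$. Since $\log\log(nT)=\log\log n+O(\log\Lambda)$,

$$
\log(1/\delta)\sim\Lambda,
\qquad
TM=T\delta\big(\log(1/\delta)+\log n+O(1)\big)\sim\alpha\Lambda.
$$

If $\alpha<1$, every tail token eventually has $g_a\ge\log(1/\delta)-TM>0$.

If $\alpha>1$, choose $\beta>0$ with $(1-\beta)\alpha>1$. By concavity of entropy, once $\delta\le\beta$,

$$
\mathcal H(\pi^\beta)\ge(1-\beta)M+(1-\delta)(T-1)M\ge(1-\beta)TM.
$$

At the root of $\pi^\beta$, eventually $g_b\le\log\frac1{\beta\delta}-(1-\beta)TM<0$. ∎

## Appendix B. Proof of Theorem 2.3

Write (3) for $\pi'$, multiply by $d^\pi(s)$, and sum over $s$. Since $d^\pi(sa)=d^\pi(s)\pi(a\mid s)$, this gives

$$
\mathcal H(\pi')-\mathcal H(\pi';\pi)
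=\sum_sd^\pi(s)\sum_a\big(\pi'(a\mid s)-\pi(a\mid s)\big)V^{\pi'}(sa).
$$

Let $\delta_s,\delta'_s$ be the two tail masses at $s$. The positive differences $\pi'(a\mid s)-\pi(a\mid s)$ sum to at most $\delta_s+\delta_s'$, and $0\le V^{\pi'}(sa)\le(T-1)M$.

Every tail token has probability at most $\delta$. Thus $H(\pi\mid s)\ge\delta_s\log\frac{1-\delta}{\delta}$, and likewise for $\pi'$. It follows that

$$
\mathcal H(\pi')-\mathcal H(\pi';\pi)\le\Gamma\big(\mathcal H(\pi)+\mathcal H(\pi';\pi)\big).
$$

Now apply $\mathcal H(\pi';\pi)\le\mathcal H(\pi)$. ∎

## Appendix C. Analysis of training: Proof of Theorem 3.1

Throughout, $T$ is large. The constants $c,C>0$ may depend on the fixed parameters. They do not depend on $T$, the state, the step, or the current policy.

### C.1 One step

Call a policy *regular* if $c_0/T\le\pi(1\mid s)\le C_0/T$ for all $s$, where

$$
c_0=(\ell/2)^{t_{\max}}\min(\lambda,\inf v),
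\qquad
C_0=(2u)^{t_{\max}}\max(\lambda,\sup v).
$$

Consider a round that starts from a regular $\pi_{\rm old}$. Let $\#s$ be the number of ones in $s$, and put

$$
p_s=\pi_{\rm old}(1\mid s),\qquad
m_s=d^{\pi_{\rm old}}(s)\,p_s,\qquad
\bar m_s=(C_0/T)^{\#s+1}\ge m_s.
$$

There are $\binom Ti$ states with $\#s=i-1$. Early states have $m_s\ge(c_0/T)^k(1-C_0/T)^T$. Consequently,

$$
\sum_s\bar m_s\le e^{C_0},\qquad
\eta^2Nm_s\ge cT^{1/20}\ \ (s\text{ early}),\qquad
N\bar m_s\le CT^{-3/4}\ \ (s\text{ late}).
\tag{5}
$$

Let $q_s$ be the current probability of token $1$ at $s$. Let $x_s$ be the change in $\theta_{s,1}-\theta_{s,0}$ since the round began. Let $\tau$ be the first step at which some $x_s$ leaves

$$
[\log\ell-\sqrt\eta,\ \log u+\sqrt\eta].
$$

Before $\tau$, the tail ratio is $q_s/p_s=e^{x_s}(1+O(1/T))$. The head ratio is $1+O(1/T)$, so no head is clipped. The next increment of $x_s$ is therefore

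$$
\Delta_s=2\eta q_s(1-q_s)\sum_{i=1}^KA_i
\left(\frac{\chi_i\mathbf 1\{s1\preceq y^{(i)}\}}{p_s}-\frac{\mathbf 1\{s0\preceq y^{(i)}\}}{1-p_s}\right).
\tag{6}
$$

Here $\preceq$ means "is a prefix of". The factor $\chi_i$ is zero if $A_i>0$ and $q_s/p_s>u$, or if $A_i<0$ and $q_s/p_s<\ell$. Otherwise $\chi_i=1$.

**Lemma C.1.** *Let $\sigma^2=\sum_i\mathbb EA_i^2$. Before $\tau$, conditionally on the past:*

1. *$|\Delta_s|\le C\eta$ and $\mathbb E|\Delta_s|\le C\eta m_s$.*
2. *If $q_s/p_s\in[\ell,u]$, then $\mathbb E\Delta_s=0$ and $\mathbb E\Delta_s^2=4\sigma^2\eta^2m_se^{2x_s}(1+O(1/T))$.*
3. *If $q_s/p_s>u$, then $\mathbb E\Delta_s\le-c\eta m_s$. If $q_s/p_s<\ell$, then $\mathbb E\Delta_s\ge c\eta m_s$.*
4. *For $s\ne s'$, $\mathbb E|\Delta_s\Delta_{s'}|\le C\eta^2(m_s+m_{s'})/T$.*

*Proof.* Put $Z_s(y)=\mathbf 1\{s1\preceq y\}+p_s\mathbf 1\{s0\preceq y\}$. Then $|\Delta_s|\le C\eta\sum_iZ_s(y^{(i)})$ and $\mathbb EZ_s\le2m_s$. This gives item 1.

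When all $\chi_i=1$, the brackets in (6) are independent of each other and of the advantages. Each has mean zero and variance $d^{\pi_{\rm old}}(s)/(p_s(1-p_s))$. This gives item 2.

Let $\mu=\sum_i\mathbb EA_i^+=\sum_i\mathbb EA_i^->0$. In the two cases of item 3, (6) has mean $\mp2\eta\mu q_s(1-q_s)d^{\pi_{\rm old}}(s)$. Since $q_s\ge cp_s$, item 3 follows.

For item 4, two different responses give $\mathbb EZ_s\,\mathbb EZ_{s'}\le4m_sm_{s'}$. For a single response, $Z_sZ_{s'}=0$ unless one state, say $s$, is a proper prefix of the other. If $s0\preceq s'$, the expectation is at most $2p_sm_{s'}$. If $s1\preceq s'$, it is at most $2m_{s'}\le2m_sp_{s'}$. All these bounds are $O((m_s+m_{s'})/T)$. ∎

### C.2 Confinement

**Lemma C.2.** $\mathbb P(\tau\le N)\le CNe^{-c/\sqrt\eta}=o(1)$.

*Proof.* Fix $s$ and put $Y=(e^{\beta x_s/\eta}-1)_+$ for a small constant $\beta>0$. Initially $Y=0$. Consider a step before $\tau$.

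If $q_s/p_s>u$, then $x_s$ is positive before and after the step. Items 1 and 3 give

$$
\mathbb Ee^{\beta\Delta_s/\eta}\le1-c\beta m_s+C\beta^2m_s\le1,
$$

so $Y$ has nonpositive drift.

Otherwise $x_s\le\log u+C\eta$ both before and after the step. On that half-line, $Y$ is Lipschitz with constant $C\eta^{-1}u^{\beta/\eta}$. By item 1, its drift is at most $Cm_su^{\beta/\eta}$.

Thus $\mathbb EY_{N\wedge\tau}\le CNm_su^{\beta/\eta}$. If $x_s$ exits upward at time $\tau$, then $Y_\tau\ge u^{\beta/\eta}e^{\beta/\sqrt\eta}-1$. By Markov's inequality, this happens within $N$ steps with probability at most $CNm_se^{-\beta/\sqrt\eta}$.

For a downward exit, replace $(x_s,u)$ by $(-x_s,1/\ell)$. Summing over $s$ with (5) completes the proof. ∎

We now modify the process by discarding any round in which $\tau\le N$, setting $\pi_{t+1}=\pi_t$. In the modified process, every ratio

$$
R_s=\pi_{t+1}(1\mid s)/\pi_t(1\mid s)
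$$

lies in $[\ell/2,2u]$. So $\pi_0,\dots,\pi_{t_{\max}}$ are all regular, as are the intermediate policies of every retained round. By Lemma C.2, the original and modified processes agree with probability $1-o(1)$. This proves part (a), and it suffices to prove part (b) for the modified process.

### C.3 Mixing at early states

**Lemma C.3.** *Fix $J$. Uniformly over regular $\pi_{\rm old}$ and distinct early states $s_1,\dots,s_J$,*

$$
\mathbb E\prod_{j=1}^JR_{s_j}=\gamma^J+o(1).
$$

*Proof.* On $I=[\log\ell,\log u]$, consider the regular Sturm–Liouville problem

$$
e^{2x}\phi''=-\omega\phi,\qquad\phi'(\log\ell)=\phi'(\log u)=0.
$$

We use the following classical facts (Teschl, 2012, Section 5.4). The eigenfunctions are orthogonal for the weight $e^{-2x}$. Every $C^2$ function satisfying the boundary conditions has a uniformly convergent eigenfunction expansion.

Such functions are dense in $C(I)$, so the span of the eigenfunctions is dense too. Integration by parts shows that each nonconstant eigenfunction has $\omega>0$. We extend the eigenfunctions to $\mathbb R$ by the differential equation.

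*Step 1: Products of nonconstant eigenfunctions have mean $o(1)$.* Fix such eigenfunctions $\phi_1,\dots,\phi_J$, with repetitions allowed, and let $\omega_j$ be their eigenvalues. Abbreviate $x_j=x_{s_j}$ and $m_j=m_{s_j}$. Put

$$
\Phi=\prod_j\phi_j(x_j),\qquad
\kappa=2\sigma^2\eta^2\sum_j\omega_jm_j.
$$

Then $\kappa\to0$, and $N\kappa\to\infty$ by (5). At a step before $\tau$, let $m_{\rm cl}$ be the sum of the $m_j$ over those $j$ whose tail token is clipped. Expand the increment of $\Phi$ to second order and apply Lemma C.1.

- The mixed terms and the third-order remainder have expectation $O(\eta\kappa)$, by items 4 and 1.
- For an unclipped $j$, item 2 and the differential equation give the contribution $-2\sigma^2\eta^2\omega_jm_j\Phi+O(\eta^2m_j/T)$.
- For a clipped $j$, the point $x_j$ is within $\sqrt\eta$ of an endpoint of $I$, so $|\phi_j'(x_j)|\le C\sqrt\eta$. Its first- and second-order terms are $O(\eta^{3/2}m_j)$, as is its share of $\kappa\Phi$.

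Hence

$$
\big|\mathbb E\Delta\Phi+\kappa\Phi\big|\le C\eta\kappa+C\eta^{3/2}m_{\rm cl}.
$$

Since $\log\ell<0<\log u$, items 1–3 also give

$$
\mathbb E\,\Delta\Big(\sum_jx_j^2\Big)\le C\kappa-c\eta\,m_{\rm cl}.
$$

For either sign, put $\Psi=\pm\Phi+C_1\sqrt\eta\sum_jx_j^2$. Take $C_1$ large enough that the total coefficient of $m_{\rm cl}$ is nonpositive. Then

$$
\mathbb E\Delta\Psi\le-\kappa\Psi+C\sqrt\eta\,\kappa.
$$

Let $a_i=\mathbb E[\Psi_i;\tau>i]$, where $\Psi_i$ is the value after $i$ steps. Since $\Psi$ is bounded up to and including time $\tau$,

$$
a_{i+1}\le(1-\kappa)a_i+C\sqrt\eta\,\kappa+C\,\mathbb P(\tau=i+1).
$$

Therefore $a_N\le Ce^{-N\kappa}+C\sqrt\eta+C\,\mathbb P(\tau\le N)=o(1)$. Using both signs gives $\mathbb E[\Phi_N;\tau>N]=o(1)$. The same argument applies to every nonempty subset of the states.

*Step 2: Approximation.* Given $\zeta>0$, approximate $e^x$ within $\zeta$ on $I$ by a finite combination of eigenfunctions. By orthogonality, its constant term is within $\zeta$ of

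$$
\frac{\int_Ie^{x}e^{-2x}\,dx}{\int_Ie^{-2x}\,dx}
=\frac{2}{1/\ell+1/u}=\gamma.
$$

On $\{\tau>N\}$, each final $x_j$ is within $\sqrt\eta$ of $I$, and $R_{s_j}=e^{x_j}+o(1)$. Substitute the approximation into $\prod_jR_{s_j}$ and expand. By Step 1, every term except the constant one has expectation $o(1)$. Thus the expectation is $\gamma^J+O(\zeta)+o(1)$. Let $\zeta\to0$. ∎

### C.4 The entropy limit

Put $W_t(s)=\pi_t(1\mid s)/\pi_0(1\mid s)$, which is uniformly bounded. Apply Lemma C.3 conditionally, one round at a time, starting from the last. For distinct early states and any $t_j\le t_{\max}$, this gives

$$
\mathbb E\prod_{j=1}^JW_{t_j}(s_j)=\gamma^{t_1+\dots+t_J}+o(1),
\tag{7}
$$

uniformly in the states. For a late state, item 1 of Lemma C.1 and (5) give

$$
\mathbb E|W_t(s)-1|\le C\eta N\bar m_s=o(1).
\tag{8}
$$

**Lemma C.4.** *Let $1\le i\le k$, let $\psi$ be bounded and piecewise continuous, and put $\rho=\gamma^t$. Then, in probability,*

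$$
X:=\sum_{s:\,\#s=i-1}d^{\pi_t}(s)\,\pi_{t'}(1\mid s)\,\psi\Big(\frac{|s|+1}{T}\Big)
\longrightarrow\gamma^{t'-t}\,\mathbb E[\psi(\xi_i);\xi_i\le1].
$$

*Proof.* Identify $s$ with the positions $j_1<\dots<j_i$ of the ones in $s1$. Let $s_1,\dots,s_i=s$ be the states at which these ones are emitted.

The zeros of $s$ are emitted at $j_i-i$ distinct early states $s'$. By (7) with $J\le2$,

$$
\frac1T\sum_{s'}W_t(s')-\frac{\rho j_i}{T}\to0\quad\text{in }L^2,
$$

uniformly in $s$. So the product $\prod_{s'}(1-\lambda W_t(s')/T)$ differs from $e^{-\lambda\rho j_i/T}$ by $o(1)$ in $L^1$, uniformly in $s$. There are at most $T^i$ summands, each with weight $O(T^{-i})$. Hence $\mathbb E|X-X'|\to0$, where

$$
X'=\Big(\frac\lambda T\Big)^i\sum_{j_1<\dots<j_i}
e^{-\lambda\rho j_i/T}\,\psi(j_i/T)\,W_t(s_1)\cdots W_t(s_{i-1})\,W_{t'}(s_i).
$$

By (7) and convergence of Riemann sums,

$$
\mathbb EX'\to\lambda^i\rho^{i-1}\gamma^{t'}\int_0^1\frac{x^{i-1}}{(i-1)!}e^{-\lambda\rho x}\psi(x)\,dx.
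$$

This is the stated limit, since $\xi_i$ has the gamma distribution with shape $i$ and rate $\lambda\rho$.

All but $O(T^{2i-1})$ pairs of summands have no position in common. For such a pair, the $2i$ states are distinct, so the two products of $W$'s have covariance $o(1)$ by (7). Thus $\operatorname{Var}X'\to0$. ∎

A regular policy has $H(\pi\mid s)=\pi(1\mid s)(\log T+O(1))$. By (5),

$$
\frac{\mathcal H(\pi_{t'};\pi_t)}{\log T}=\sum_sd^{\pi_t}(s)\,\pi_{t'}(1\mid s)+o(1).
$$

For the early states, apply Lemma C.4 with $\psi=1$ and sum over $i\le k$. Their contribution tends to $\gamma^{t'-t}F_1(\gamma^t)$.

For the late states, replace $\pi_{t'}(1\mid s)$ by $\pi_0(1\mid s)$. By (5) and (8), the $L^1$ error is at most

$$
\sum_{s\text{ late}}\bar m_s\,\mathbb E|W_{t'}(s)-1|=o(1).
$$

A response whose $k$-th one is at position $j$ visits exactly $T-j$ late states, and each has $\pi_0(1\mid s)=v(j/T)/T$. The remaining sum is therefore $X$ with $i=k$, $t'=t$, and $\psi(x)=(1-x)v(x)$. It tends to $F_2(\gamma^t)$, which proves part (b). ∎

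## Appendix D. Proofs of Corollaries 3.2 and 3.3

Write $F=F_1+F_2$.

**Proof of Corollary 3.2.** Only finitely many values $\rho=\gamma^t$ occur. We may therefore assume that $f$ is constant near $0$ and near $\infty$. Take

$$
\lambda=k^2,\qquad v(x)=k^2f\Big(\frac1{kx}\Big),
$$

with $v(0)$ defined by continuity.

The variable $\xi_k$ is a sum of $k$ independent exponentials of rate $k^2\rho$. As $k\to\infty$, the law of large numbers gives $k\xi_k\to1/\rho$ in probability. By bounded convergence, $F_2(\rho)/k^2\to f(\rho)$. Since $F_1\le k$, we obtain $F(\rho)/F(1)\to f(\rho)$.

Choose $k$ so that the error is below $\zeta/2$ at each relevant $\rho$, and apply Theorem 3.1(b) with $t'=t$. ∎

**Proof of Corollary 3.3.** Let $t$ be the least integer with $\max(\gamma,1/\gamma)^t\ge\log^2D$, so that $t=O(\log\log D)$. Let $\rho_-<\rho_+$ be the two numbers $1$ and $\gamma^t$. The policy $\pi$ corresponds to $\rho_+$, and $\pi'$ to $\rho_-$. Take

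$$
k=1,\qquad\lambda=\sqrt D,\qquad x_0=\frac{\log D}{\lambda\rho_+},\qquad
v(x)=\begin{cases}1,&x\le x_0,\\ D,&x>x_0.\end{cases}
$$

*Entropies.* Here $\xi_1$ is exponential with rate $\lambda\rho$. Therefore

$$
F(\rho_+)\le2+De^{-\lambda\rho_+x_0}=3.
$$

Also $F_2\ge D\big(\mathbb P(\xi_1>x_0)-\mathbb E\xi_1\big)$. Since $\rho_-\ge\min(\gamma,1)/\log^2D$, for large $D$ we get

$$
F(\rho_-)\ge D\Big(e^{-1/\log D}-\frac1{\sqrt D\,\rho_-}\Big)\ge0.9D.
$$

By Theorem 3.1(b), $\mathcal H(\pi')/\mathcal H(\pi)$ converges to a limit of at least $0.3D$. This exceeds $0.275D$, the limit of $\Gamma/(4u^2)$. The same theorem gives

$$
\frac{\mathcal H(\pi';\pi)-\mathcal H(\pi)}{\log T}\to\Big(\frac{\rho_-}{\rho_+}-1\Big)F_1(\rho_+)<0.
$$

*Heavy heads.* Work with the modified process of Appendix C. At early states, the tail probability is at most $\sqrt D\,(2u)^t/T$, which is at most $D/T$ for large $D$.

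Call a late state *disturbed* in a round if the sum of $|\Delta_s|$ over the first $N\wedge\tau$ steps exceeds $\eta$. By Lemma C.1 and Markov's inequality, this has conditional probability at most $CN\bar m_s$. By (5), the probability that some late state is disturbed in three different rounds is at most

$$
\binom t3\sum_{s\text{ late}}(CN\bar m_s)^3\le C'NT^{-3/2}=O(T^{-1/4}).
$$

During a retained round, a tail probability grows by a factor of at most $u(1+o(1))$ if the state is disturbed, and at most $e^\eta$ otherwise. With probability tending to one, no round is discarded and every late tail probability stays below $(1+o(1))u^2D/T\le\delta$. ∎
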